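# Optimal H-infinity control of delay differential algebraic equations: fixed-order controllers with delays and the jumps of the optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the H-infinity problem for plants described by delay differential algebraic equations (DDAEs) of index one, with known and possibly incommensurate delays. The optimal cost over all linear time-invariant controllers is shown to be approached by DDAE controllers whose order is the smaller of the numbers of controls and measurements. These controllers need only $r$ distinct delay values, where $r$ is the rational rank of the plant delays. Neither number can be lowered in general. The number of delayed terms may grow with the accuracy. Under rank conditions of the usual type, we then determine every limit of the optimal cost when the delays vary. Each limit is the larger of the nominal cost and the cost of a problem on a torus, in which causality is defined by an ordering of the integer lattice. In particular, the cost is continuous at rationally independent delays. Finally, we solve a scalar problem with two delays. For delay ratios between zero and one, its optimal cost increases strictly, jumps at every rational number, and varies only through these jumps.

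## 1. Introduction

For finite-dimensional plants, the optimal $\mathcal H_\infty$ cost is approached by controllers of the same kind as the plant [6]. For time-delay systems, the classical explicit solutions rely on a special structure, such as a dead time with a rational weight [7], or delays confined to the inputs and outputs [11].

Gumussoy and Michiels [8] showed that general interconnections with delays are conveniently modeled by DDAEs. In this framework a plant takes the form
$$
\begin{cases}
E\dot x(t)=A_0x(t)+\sum_{i=1}^mA_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\
z(t)=C_1x(t),\qquad y(t)=C_2x(t),
\end{cases}\tag{1.1}
$$
with real matrices, $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and positive delays $\tau=(\tau_1,\dots,\tau_m)$, $m\ge1$. Their controllers have a prescribed order, may contain delays, and are tuned by local optimization. They also proved that the $\mathcal H_\infty$ norm of a fixed loop can be discontinuous in $\tau$. Its upper envelope, the strong $\mathcal H_\infty$ norm, is the larger of the nominal norm and a maximum over a torus.

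This work answers two questions raised by that approach. What can controllers of fixed order with delays achieve? How does the *best achievable* cost $\gamma_{\rm opt}(\tau)$ depend on the delays? By the order of a DDAE we mean its number of differential equations.

Theorem 5.2 shows that order $\min(n_u,n_y)$ suffices to approach $\gamma_{\rm opt}(\tau)$ for every plant of index one, with no more delay values than the plant has. No stability of the plant or of its difference part is assumed, and no rank conditions are needed.

For plants that satisfy the rank conditions of Assumption 3.2, Theorem 6.1 gives all limits of the optimal cost. It implies a synthesis counterpart of the formula in [8]:
$$
\limsup_{\tau'\to\tau}\gamma_{\rm opt}(\tau')=\max\Big(\gamma_{\rm opt}(\tau),\ \max_P\gamma_a(P)\Big).\tag{1.2}
$$
Here $P$ ranges over the ways of breaking ties between integer combinations of the delays, and $\gamma_a(P)$ is the optimal cost of the high-frequency part of the plant. Theorem 7.1 shows that the resulting jumps can account for the entire dependence of the cost on the delays.

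Throughout, the controller delays are matched to those of the plant. The closed loops are exponentially stable, but need not remain so if plant and controller delays are perturbed independently; see [13] for this fragility.

The closest earlier work on existence of controllers uses factorization. Suboptimal solutions of almost periodic Nehari problems are constructed in [17], and regular four-block problems are treated in algebras of measures in [14]. Those solutions generally contain infinitely many delays. Our argument uses averaging and also covers singular problems. Realizing a distributed delay by pointwise delays and a low-pass filter is an idea from [15].

Continuity of the optimal cost under perturbations of the data is studied in [20]. The difficulty here is that a change of delay is not small in norm. The role of rational independence for characteristic roots is classical [1]. Our example is related to the Kohmoto model of a quasicrystal, whose spectrum is continuous at irrational and discontinuous at rational frequencies [3, 2]. We use the trace invariant familiar from that model [10].

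Section 2 gives examples and Section 3 the preliminaries. The asymptotic cost is introduced in Section 4. Controllers are constructed in Section 5, the dependence on the delays is determined in Section 6, and the scalar problem is solved in Section 7. Section 8 concludes. Three technical lemmas are in the appendix.

### Notations

The imaginary unit is $j$, and $\rho(\lambda)=1/(\lambda+1)$. For $k\in\mathbb Z^m$ we put $|k|=\max_i|k_i|$. The algebra $\mathcal H_\infty$ consists of the bounded analytic functions on $\Re\lambda>0$ that are real on the real axis. Its elements that extend continuously to $\Re\lambda\ge0$ and vanish at infinity form $\mathcal A_0$. The norm $\|\cdot\|$ of a matrix function is the essential supremum of its largest singular value. An empty infimum is $+\infty$.

## 2. Motivating examples

Consider the feedforward problem
$$z=Ww-e^{-\lambda h}u,\qquad y=w,\tag{2.1}$$
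where $W$ is a polynomial in the $e^{-\lambda\tau_i}$ and $h$ is a sum of plant delays. With one algebraic variable per delayed signal, it takes the form (1.1) with $E=0$. By Sarason's theorem [18], the optimal cost $\inf_{Q\in\mathcal H_\infty}\|W-e^{-\lambda h}Q\|$ equals the norm of the causal operator $W$ on $L_2(0,h)$.

**Example 2.1.** Let $W=e^{-\lambda\tau_2}$ and $h=\tau_1<\tau_2$. Cost zero is obtained by $u(t)=y(t-(\tau_2-\tau_1))$. The controller thus uses a *difference* of plant delays. Which differences are causal depends on the signs of the numbers $k\cdot\tau$, $k\in\mathbb Z^m$.

**Example 2.2.** Let $W=1+e^{-\lambda a\cdot\tau}$ and $h=b\cdot\tau$, where $a\ne b$ are nonzero vectors of nonnegative integers. If $a\cdot\tau\ge b\cdot\tau$, then $W$ is the identity on $L_2(0,h)$ and the cost is $1$. If $a\cdot\tau$ is slightly smaller than $b\cdot\tau$, the cost is the norm of $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$, namely $(1+\sqrt5)/2$. Every integer relation between the delays can therefore cause a jump, even though the controller is redesigned.

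**Example 2.3.** For $0<\alpha<1$ and $\tau=(\alpha,1)$, let
$$g(\alpha)=\inf_{Q\in\mathcal H_\infty}\big\|1+e^{-\alpha\lambda}+e^{-\lambda}-e^{-(1+\alpha)\lambda}Q\big\|.\tag{2.2}$$
This plant involves only three delay lengths. Nevertheless, we show in Section 7 that $g$ jumps at every rational $\alpha$.

## 3. Preliminaries

### Assumptions

After constant changes of coordinates we may take $E=\operatorname{diag}(I,0)$. As in [8], we assume throughout that the plant has index one.

**Assumption 3.1.** The lower right block of $A_0$ is nonsingular.

A DDAE of index one is exponentially stable if and only if its characteristic roots satisfy $\sup\Re\lambda<0$; see, e.g., [12].

To work with bounded functions, we divide the differential equations by $\lambda+1$. With $D=\rho E+I-E$, put
$$M=D\Big(\lambda E-A_0-\sum_iA_ie^{-\lambda\tau_i}\Big),\qquad \hat B_1=DB_1,\qquad \hat B_2=DB_2,$$
$$R=[\,M\ \ -\hat B_2\,],\qquad L=\begin{bmatrix}M\\-C_2\end{bmatrix}.$$
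The *asymptotic plant* is obtained by replacing $M$ and $\hat B_l$, $l=1,2$, by
$$M_a(\theta)=E-(I-E)\Big(A_0+\sum_iA_ie^{-j\theta_i}\Big)\quad\text{and}\quad(I-E)B_l,$$
where $\theta\in\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. The data at $\lambda=j\omega$ differ from the asymptotic data at $\theta=\omega\tau$ by $O(|\rho(j\omega)|)$, uniformly in $\tau$.

The next assumption is the analogue of the rank conditions in [6]. It is used only where stated.

**Assumption 3.2 (regularity at $\tau$).** The matrices
$$\mathcal R=\begin{bmatrix}M&-\hat B_2\\C_1&0\end{bmatrix},\qquad \mathcal L=\begin{bmatrix}M&\hat B_1\\-C_2&0\end{bmatrix}$$
have full column rank and full row rank, respectively, at every $\lambda=j\omega$. The same holds for their asymptotic versions at every $\theta\in\mathbb T^m$.

The plants (2.1) are regular at every $\tau$, because $M$ is invertible and the channels $u\to z$ and $w\to y$ have modulus one.

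### Transfer functions

A linear time-invariant controller $K$, not necessarily a DDAE, is *stabilizing* if the equations
$$Mx-\hat B_2u=d,\qquad u=K(C_2x+e)$$
define a transfer function $\Phi$ from $(d,e)$ to $(x,u)$ with entries in $\mathcal H_\infty$. Then
$$R\Phi=[\,I\ \ 0\,],\qquad \Phi L=\begin{bmatrix}I\\0\end{bmatrix}.\tag{3.1}$$
The first identity is the plant equation. The second holds because the input $(d,e)=Lx$ produces $(x,0)$. These are the system level equations of [21]. The transfer function from $w$ to $z$ is
$$T(\Phi)=C_1\Phi_{11}\hat B_1.$$

Let $\mathcal F(\tau)$ be the set of all solutions of (3.1) over $\mathcal H_\infty$, and define
$$\gamma_{\rm opt}(\tau)=\inf_{\Phi\in\mathcal F(\tau)}\|T(\Phi)\|.$$
No stabilizing controller has a smaller cost. Theorem 5.2 will show that $\gamma_{\rm opt}$ is exactly the infimum over these controllers. For an arbitrary $\Phi$, we write $\operatorname{res}(\Phi)$ for the larger of the norms of the two errors in (3.1).

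Every solution of (3.1) satisfies
$$\mathcal R\,\Phi\,\mathcal L=\begin{bmatrix}M&\hat B_1\\C_1&T(\Phi)\end{bmatrix}.$$
Under Assumption 3.2, the smallest singular values of $\mathcal R$ and $\mathcal L$ are bounded away from zero on the imaginary axis, uniformly for delays near $\tau$. This follows from compactness of $\mathbb T^m$ at high frequencies, and from continuity on bounded frequency intervals. Hence
$$\|\Phi\|\le c\,(1+\|T(\Phi)\|)\tag{3.2}$$
for all $\Phi\in\mathcal F(\tau')$ with $\tau'$ near $\tau$. The same bound holds for bounded solutions of the asymptotic equations, with a constant that depends only on the plant matrices.

## 4. The optimal cost of the asymptotic plant

Example 2.1 suggests recording which combinations of the delays are causal.

**Definition 4.1.** A *half-space* is a set $P\subset\mathbb Z^m$ that contains the unit vectors and satisfies $P+P\subset P$ and $P\cup(-P)=\mathbb Z^m$. Two half-spaces *agree up to height $N$* if they contain the same $k$ with $|k|\le N$. We write $P_\nu\to P$ if, for each $N$, they eventually agree up to height $N$.

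The half-spaces form a closed, hence compact, subset of $\{0,1\}^{\mathbb Z^m}$; compare [19]. The basic example is
$$P_\tau=\{k: k\cdot\tau\ge0\}.$$

Every half-space $P\subset P_\tau$ is lexicographic [16]. That is, there are real vectors $\sigma_1=\tau,\sigma_2,\dots,\sigma_d$ such that
$$k\in P\iff\text{the first nonzero }k\cdot\sigma_l\text{, if there is one, is positive.}\tag{4.1}$$
Indeed, $P$ contains every $k$ with $k\cdot\tau>0$. If it does not contain the whole lattice $\mathbb Z^m\cap\tau^\perp$, take a supporting hyperplane of its intersection with that lattice, and repeat.

Two facts follow. Every sequence $\tau^\nu\to\tau$ has a subsequence along which $P_{\tau^\nu}$ converges to a half-space $P\subset P_\tau$. Conversely, every such $P$ is obtained from the delays $\tau+\epsilon\sigma_2+\dots+\epsilon^{d-1}\sigma_d$ as $\epsilon\downarrow0$.

Put $P^0=P\cap(-P)$, and let $\mu_P$ be the normalized Haar measure of
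$$\mathbb T_P=\{\theta\in\mathbb T^m: e^{jk\cdot\theta}=1\text{ for all }k\in P^0\}.$$
In the spirit of [9], let $\mathcal H_P$ be the Banach algebra of all $f\in L_\infty(\mu_P)$ whose coefficients $\int fe^{jk\cdot\theta}d\mu_P$ are real and vanish for $k\notin P$. A *$P$-polynomial* is a finite real combination of the functions $e^{-jk\cdot\theta}$, $k\in P$.

**Definition 4.2.** Let $\mathcal F_a(P)$ be the set of solutions over $\mathcal H_P$ of (3.1) for the asymptotic plant. The *asymptotic cost* is
$$\gamma_a(P)=\inf_{\Phi\in\mathcal F_a(P)}\|T_a(\Phi)\|,\qquad T_a(\Phi)=C_1\Phi_{11}(I-E)B_1.$$

**Proposition 4.3.** *The following assertions hold.*

1. *$\gamma_a(P_\tau)\le\gamma_{\rm opt}(\tau)$.*
2. *Suppose the asymptotic rank conditions of Assumption 3.2 hold, and let $\bar\gamma<\infty$. There is a constant $c$, depending only on $\bar\gamma$ and the plant matrices, such that*
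$$\gamma_a(P')\le\gamma_a(P)+c/N$$
*whenever $\gamma_a(P)\le\bar\gamma$, $N\ge c$, and $P,P'$ agree up to height $2N$. In particular, $\gamma_a$ is continuous with values in $[0,\infty]$.*

*Proof.* Let $P=P_\tau$ and $\Phi\in\mathcal F(\tau)$. As $\Omega\to\infty$, the functionals
$$p\mapsto\frac1{2\Omega}\int_{-\Omega}^{\Omega}\Phi(j\omega)\,p(\omega\tau)\,d\omega,\qquad p\in C(\mathbb T_P),$$
have a weak-$*$ limit point. By the Kronecker–Weyl theorem, $\omega\tau$ is equidistributed in $\mathbb T_P$. The limit is therefore bounded by $\|\Phi\|\int|p|\,d\mu_P$, so it has a density $\Phi^a$ with $\|\Phi^a\|\le\|\Phi\|$.

Terms of size $O(|\rho|)$ do not contribute to the limit. Hence $\Phi^a$ satisfies the asymptotic version of (3.1). Likewise, $T_a(\Phi^a)$ is the density obtained from $T(\Phi)$, so $\|T_a(\Phi^a)\|\le\|T(\Phi)\|$.

The coefficients of $\Phi^a$ are real by symmetry. If $k\cdot\tau<0$, then $\Phi(\lambda)e^{\lambda k\cdot\tau}$ decays exponentially as $\Re\lambda\to\infty$. Cauchy's theorem on the half-strip $\Re\lambda>0$, $|\Im\lambda|<\Omega$ shows that its mean over $[-j\Omega,j\Omega]$ is $O(1/\Omega)$. Thus $\Phi^a\in\mathcal F_a(P)$, which proves the first assertion.

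For the second, take $\Phi\in\mathcal F_a(P)$ with cost below $\gamma_a(P)+1/N$. Its norm is bounded by (3.2). Lemma A.2 gives a $P'$-polynomial with no larger norm or cost, and with residual $O(1/N)$. Lemma A.1 corrects it to an element of $\mathcal F_a(P')$ by a change of size $O(1/N)$. ∎

## 5. Fixed-order H-infinity controller design

Write $v=(u,y)$. We use controllers of order $n_u$ of the form
$$\dot\xi(t)=-\xi(t)+\sum_lG_lv(t-h_l),\qquad 0=\xi(t)+\sum_lH_lv(t-h_l),\tag{5.1}$$
with $\xi\in\mathbb R^{n_u}$, and controllers of order $n_y$ of the form
$$\dot\xi(t)=-\xi(t)+\beta(t),\qquad v(t)=\sum_l\big(G_l\xi(t-h_l)+H_l\beta(t-h_l)\big),\tag{5.2}$$
with $\xi,\beta\in\mathbb R^{n_y}$. All sums are finite. The controller has index one if the square block of $\sum_{h_l=0}H_l$ that belongs to $u$ in (5.1), or to $y$ in (5.2), is nonsingular.

**Proposition 5.1.** *Let $P\subset P_\tau$ be a half-space, and let $\gamma>\max(\gamma_{\rm opt}(\tau),\gamma_a(P))$. For each of the forms (5.1) and (5.2), there exist matrices $G_l,H_l$, vectors $k_l\in\mathbb Q^m$, and numbers $\epsilon>0$ and $N$ with the following property.*

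*Suppose that $\|\tau'-\tau\|<\epsilon$ and that $P_{\tau'}$ agrees with $P$ up to height $N$. Then the delays $h_l=k_l\cdot\tau'$ are nonnegative and the controller has index one. Its interconnection with the plant at delays $\tau'$ has index one, is exponentially stable, and has $\mathcal H_\infty$ norm below $\gamma$.*

*Proof.* For a $P$-polynomial $f=\sum f_ke^{-jk\cdot\theta}$, put $f[\tau]=\sum f_ke^{-\lambda k\cdot\tau}$. Since $\omega\tau\in\mathbb T_P$, we have $\|f[\tau]\|\le\|f\|$. This homomorphism therefore extends to the uniform closure $\mathcal A_P$ of the $P$-polynomials. We work in the Banach algebra
$$\mathcal A=\{(F,f)\in\mathcal H_\infty\times\mathcal A_P:\ F-f[\tau]\in\mathcal A_0\},\qquad\|(F,f)\|=\max(\|F\|,\|f\|).\tag{5.3}$$
The plant data, paired with their asymptotic versions, belong to $\mathcal A$.

*Step 1: a solution of (3.1) over $\mathcal A$.* Choose $\Phi^0\in\mathcal F(\tau)$ and $\Phi^a\in\mathcal F_a(P)$ with costs at most $\gamma_1<\gamma$, and let $\kappa$ bound their norms. Fix $\eta>0$.

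The plant data are uniformly continuous on $\Re\lambda\ge0$. Thus, for small $\delta>0$, the function $\Phi^0(\cdot+\delta)$ has residual at most $\eta$ and cost at most $\gamma_1+\eta$.

Lemma A.2 with $P'=P$ gives a $P$-polynomial $\Psi$ of norm at most $\kappa$, with asymptotic residual at most $\eta$ and asymptotic cost at most $\gamma_1$. For the full plant at frequency $\omega$, the residual and cost of $\Psi[\tau]$ exceed these bounds by at most $c|\rho(j\omega)|$.

Let $\chi=(\lambda+1)^{-\zeta}$ with $\zeta>0$. Then $\chi\in\mathcal A_0$, $|\chi|\le1$ and $|\arg\chi|\le\pi\zeta/2$. Consequently,
$$|\chi|+|1-\chi|\le1+\pi\zeta/2,\qquad \|(1-\chi)\rho\|\to0\quad(\zeta\to0).$$
The pair
$$\big(\chi\,\Phi^0(\cdot+\delta)+(1-\chi)\Psi[\tau],\ \Psi\big)$$
belongs to $\mathcal A$. Since (3.1) and $T$ are affine, for small $\zeta$ this pair has norm at most $2\kappa$, residual at most $2\eta$, and cost at most $\gamma_1+2\eta$. For small $\eta$, Lemma A.1 now gives an exact solution $\Phi$ over $\mathcal A$ with $\|T(\Phi)\|<\gamma$.

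*Step 2: a controller with few equations.* Define matrices over $\mathcal A$ by
$$X=\Phi\begin{bmatrix}I\\0\end{bmatrix},\qquad
\Xi\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}u\\C_2x\end{bmatrix},\qquad
\Theta\begin{bmatrix}u\\y\end{bmatrix}=\begin{bmatrix}0\\u\end{bmatrix}+\Phi\begin{bmatrix}\hat B_2u\\-y\end{bmatrix}.$$
From (3.1) we obtain
$$RX=I,\qquad R\Theta=0,\qquad \Theta\Xi=I-XR.$$
Hence $\Pi=\Xi\Theta$ is idempotent, with trace $n_u$. By Lemma A.3 there is an invertible matrix $[\,S\ \ S'\,]$ over $\mathcal A$, with inverse $\left[\begin{smallmatrix}Z\\Z'\end{smallmatrix}\right]$, such that $\Pi=SZ$. Here $Z$ has $n_u$ rows and $S'$ has $n_y$ columns.

The control law $Zv=0$ gives the square closed-loop matrix $\Lambda=\left[\begin{smallmatrix}R\\Z\Xi\end{smallmatrix}\right]$. It satisfies
$$[\,X\ \ \Theta S\,]\Lambda=XR+(\Theta\Xi)^2=I.$$
So $\Lambda$ is invertible over $\mathcal A$, and the closed-loop transfer function
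$$[\,C_1\ \ 0\,]\Lambda^{-1}\begin{bmatrix}\hat B_1\\0\end{bmatrix}\tag{5.4}$$
equals $T(\Phi)$.

The control law $v=S'\beta$ gives the matrix $\left[\begin{smallmatrix}R&0\\\Xi&-S'\end{smallmatrix}\right]$. Multiplying its second block row by $\left[\begin{smallmatrix}Z\\Z'\end{smallmatrix}\right]$ makes it block triangular, with diagonal blocks $\Lambda$ and $-I$. It is thus invertible and gives the same transfer function. Below, $\Lambda$ denotes either closed-loop matrix.

*Step 3: finitely many delays.* Laplace transforms of real $L_1(0,\infty)$ functions are dense in $\mathcal A_0$, because the polynomials in $\rho$ without constant term are. The functions $e^{-t}\mathbf 1_{t\ge a\tau_1}$, with rational $a\ge0$, span a dense subspace of $L_1(0,\infty)$. It follows that the elements
$$\Big(f[\tau]+\rho\sum_lc_le^{-\lambda a_l\tau_1},\ f\Big),\qquad f\text{ a }P\text{-polynomial},\quad 0\le a_l\in\mathbb Q,\tag{5.5}$$
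are dense in $\mathcal A$.

Replace $Z$, respectively $S'$, by a close approximation of this type. Then $\Lambda$ stays invertible and (5.4) keeps norm below $\gamma$. Adding a small constant matrix, we also make the relevant square block of $\sum_{k\in P^0}f_k$ nonsingular. The control law is now realized by (5.1), respectively (5.2).

*Step 4: passage to $\tau'$.* Call *expression* a real polynomial in the symbols $e^{-\lambda k\cdot\tau'}$ with $k\in P$, and $\rho e^{-\lambda a\tau_1'}$ with $0\le a\in\mathbb Q$. An expression $p$ defines a function $p[\tau']$. It also defines $p^\sharp=(p[\tau],f)\in\mathcal A$, where $f$ consists of the terms without $\rho$. For each fixed matrix of expressions and each $\eta>0$,
$$\|p[\tau']\|\le\|p^\sharp\|+\eta\tag{5.6}$$
holds for all $\tau'$ as in the statement, provided $\epsilon$ is small and $N$ is large.

To see this, take $N$ larger than the heights of the vectors $k$ occurring in $p$ and of a set of generators of $P^0$. Then all delays in $p[\tau']$ are nonnegative, and $\omega\tau'\in\mathbb T_P$. So $p[\tau'](j\omega)$ has norm at most $\|f\|+c|\rho(j\omega)|$, which settles high frequencies. On bounded frequency intervals, $p[\tau']\to p[\tau]$ uniformly as $\tau'\to\tau$.

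The entries of $\Lambda$ are expressions. Choose a matrix of expressions $V$ with $V^\sharp$ within $\eta$ of the inverse of $\Lambda$ in $\mathcal A$. Apply (5.6) to $V$, to $I-V\Lambda$, and to (5.4) with $V$ in place of $\Lambda^{-1}$. For small $\eta$, a Neumann series gives
$$\Lambda[\tau']^{-1}=V[\tau']+O(\eta)\quad\text{in }\mathcal H_\infty,$$
and the cost at $\tau'$ is below $\gamma$. A vector $k$ occurring in the controller polynomial $f$ satisfies $k\cdot\tau'=0$ exactly when $k\in P^0$. Hence the controller has index one.

Finally, the characteristic function of the closed loop is $\pm\det\Lambda[\tau']$ times a power of $\lambda+1$. This determinant is bounded away from zero on $\Re\lambda\ge0$ and uniformly continuous on $\Re\lambda\ge-1/2$. The roots therefore satisfy $\sup\Re\lambda<0$. The limit of the determinant as $\lambda\to+\infty$ is nonzero, which is the index-one condition. ∎

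**Theorem 5.2.** *Let $r$ be the dimension of the rational span of $\tau_1,\dots,\tau_m$, and let $q=\min(n_u,n_y)$.*

1. *For every plant (1.1) of index one and every $\gamma>\gamma_{\rm opt}(\tau)$, there is an exponentially stabilizing DDAE controller of index one and order $q$, with at most $r$ distinct delay values, whose cost is below $\gamma$.*
2. *For every $n_u,n_y\ge1$ and every $\tau$, there is a plant with $\gamma_{\rm opt}(\tau)=0$ on which every exponentially stabilizing DDAE controller of index one has cost at least $1/2$ if its order is below $q$ or it has fewer than $r$ delay values.*

*Proof.* By Proposition 4.3, we may apply Proposition 5.1 with $P=P_\tau$ and $\tau'=\tau$. This gives a controller of order $q$ whose delays lie in the rational span of $\tau$.

Identify that span with $\mathbb Q^r$. The nonzero controller delays are finitely many points in an open half-space of $\mathbb R^r$. They lie in a cone spanned by $r$ independent rational vectors of that half-space: enclose their directions in a large simplex in a cross-section, and perturb its vertices. After the generators are divided by a common denominator, each delay is a nonnegative integer combination of $r$ positive numbers. We realize it as a cascade of these $r$ delays. This adds only algebraic variables and leaves the characteristic roots unchanged.

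For the second assertion take $w\in\mathbb R^q$, $y=(w,0)$ and
$$z=\Big(\rho+\sum_ie^{-\lambda\tau_i}\Big)w-(u_1,\dots,u_q).$$
Clearly $\gamma_{\rm opt}(\tau)=0$. Since $u$ does not affect $y$, an exponentially stabilizing controller is itself exponentially stable, and so is its difference part.

Let the controller have order $q'$. Block inversion splits its transfer function from $w$ to $(u_1,\dots,u_q)$ as $K_a+K_0$. Here $K_a(j\omega)$ is almost periodic, with exponents in the group generated by the controller delays. The term $K_0(j\omega)$ has rank at most $q'$ and tends to zero at infinity. The almost periodic part of the closed-loop transfer function $T$ is
$$T_a=\sum_ie^{-\lambda\tau_i}I-K_a,\qquad\text{and}\qquad\|T_a\|\le\|T\|.$$
If $q'<q$, then $2\|T\|\ge\|T(0)-T_a(0)\|=\|I-K_0(0)\|\ge1$. If there are fewer than $r$ delay values, some $\tau_i$ is not an exponent of $K_a$. The corresponding Fourier coefficient of $T_a$ then has norm at least one, so $\|T\|\ge1$. ∎

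## 6. The optimal cost as a function of the delays

**Theorem 6.1.** *Let the plant be regular at $\tau$. If $\tau^\nu\to\tau$ and $P_{\tau^\nu}\to P$, then, in $[0,\infty]$,*
$$\lim_{\nu\to\infty}\gamma_{\rm opt}(\tau^\nu)=\max\big(\gamma_{\rm opt}(\tau),\gamma_a(P)\big).\tag{6.1}$$
*The limits of $\gamma_{\rm opt}$ along sequences tending to $\tau$ are exactly these numbers, with $P$ ranging over the half-spaces contained in $P_\tau$. In particular, $\gamma_{\rm opt}$ is lower semicontinuous at $\tau$, and (1.2) holds.*

*Proof.* Proposition 5.1 shows that the upper limit is at most the right-hand side of (6.1).

Conversely, suppose that $\gamma_{\rm opt}(\tau^\nu)<\gamma<\infty$ along a subsequence. Choose $\Phi^\nu\in\mathcal F(\tau^\nu)$ with cost below $\gamma$. By (3.2) these functions are uniformly bounded. By Montel's theorem, a subsequence converges locally uniformly. Its limit belongs to $\mathcal F(\tau)$ and has cost at most $\gamma$, so $\gamma_{\rm opt}(\tau)\le\gamma$. Moreover, Proposition 4.3 gives first $\gamma_a(P_{\tau^\nu})<\gamma$ and then $\gamma_a(P)\le\gamma$. This proves (6.1).

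The remaining statements follow from the two facts after (4.1). The maximum over $P$ is attained because $\gamma_a$ is continuous on a compact set. ∎

**Corollary 6.2.** *Let the plant be regular at $\tau$.*

1. *If $\tau^\nu\to\tau$ and each $\tau^\nu$ satisfies all integer relations of $\tau$, then $\gamma_{\rm opt}(\tau^\nu)\to\gamma_{\rm opt}(\tau)$. In particular, $\gamma_{\rm opt}$ is continuous at $\tau$ if the delays are rationally independent.*
2. *Let $\gamma_{\rm opt}(\tau)\le\bar\gamma<\infty$, and take $c$ from Proposition 4.3. If $N\ge c$ and $k\cdot\tau\ne0$ for $0<|k|\le2N$, then*
$$\limsup_{\tau'\to\tau}\gamma_{\rm opt}(\tau')\le\gamma_{\rm opt}(\tau)+c/N.$$

*Proof.* In the first case $P_{\tau^\nu}\to P_\tau$. In the second, every half-space $P\subset P_\tau$ agrees with $P_\tau$ up to height $2N$. Apply Theorem 6.1 and Proposition 4.3. ∎

By Example 2.2, every rationally dependent $\tau$ is a point of discontinuity for some regular plant. In spite of the jumps, finitely many sets of controller matrices serve a whole compact range of delays.

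**Corollary 6.3.** *Let the plant be regular on a compact set $\mathcal K$ of positive delay vectors, and let $\eta>0$ and $\bar\gamma<\infty$. There is a finite list of controllers of order $\min(n_u,n_y)$, with constant matrices and with delays that are rational linear forms in $\tau$, with the following property. For each $\tau\in\mathcal K$ with $\gamma_{\rm opt}(\tau)\le\bar\gamma$, one of them is causal, exponentially stabilizing, and has cost below $\gamma_{\rm opt}(\tau)+\eta$.*

*Proof.* The closure of the set of the pairs $(\tau,P_\tau)$ in question is compact. At each of its points $(\tau,P)$, the right-hand side $\Gamma$ of (6.1) is at most $\bar\gamma$. Proposition 5.1 gives a controller with cost below $\Gamma+\eta/2$ whenever $(\tau',P_{\tau'})$ is near $(\tau,P)$. By Theorem 6.1, $\gamma_{\rm opt}(\tau')>\Gamma-\eta/2$ in a possibly smaller neighborhood. Take a finite subcover. ∎

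## 7. An optimal cost that varies only by jumps

We return to Example 2.3. For $\gamma>1$ put
$$d_0=\gamma,\qquad d_1=\gamma-\gamma^{-1},\qquad Y(d)=\begin{bmatrix}0&1\\-1&d\end{bmatrix}.$$
To a reduced fraction $c=p/q\in[0,1]$, associate the binary word
$$\varepsilon_i=\lfloor(i+1)c\rfloor-\lfloor ic\rfloor,\qquad i=0,\dots,q-1,$$
and define
$$Y_c=Y(d_{\varepsilon_{q-1}})^2\cdots Y(d_{\varepsilon_0})^2,\qquad t_c(\gamma)=\operatorname{tr}Y_c.$$

**Theorem 7.1.** *The cost $g$ in (2.2) is strictly increasing and left continuous on $(0,1)$. It is continuous at every irrational number and jumps at every rational number $c$. The value $g(c)$ is the largest root of $t_c(\gamma)=2$, and the right limit $g(c+)$ is the largest root of $t_c(\gamma)=\gamma+\gamma^{-1}$. For $0<\alpha<\beta<1$,*
$$g(\beta)-g(\alpha)=\sum_{c\in\mathbb Q\cap[\alpha,\beta)}\big(g(c+)-g(c)\big).\tag{7.1}$$
*In particular, $g'=0$ almost everywhere.*

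*Proof. Step 1: rational ratios.* Let $c=p/q\in(0,1)$, and cut $(0,1+c)$ into cells of length $1/q$. Sarason's theorem gives $g(c)=\|I+J^p+J^q\|$, where $J$ is the lower shift matrix of size $p+q$.

This norm is the largest eigenvalue of the bipartite graph with vertices $i,i'$, $0\le i<p+q$, in which $i$ is joined to $i'$, $(i+p)'$ and $(i+q)'$ whenever these exist. The steps
$$i\to(i+p)'\to(i+p)\bmod q,\qquad 0\le i<q,$$
form a cycle of length $2q$. All other vertices are leaves. The vertices $(i+p)'$ and $(i+p)\bmod q$ carry one leaf each if $i+p\ge q$, and none otherwise. Thus consecutive pairs of cycle vertices carry leaves as prescribed by the word of $c$. Since the graph contains a cycle, $g(c)\ge2$.

On $[0,\infty]$ define $f_d(s)=1/(d-s)$ for $s<d$, and $f_d(s)=\infty$ otherwise. Let $F_c$ be the composition of these maps that corresponds to the product $Y_c$. It is continuous in $(s,\gamma)$. Where finite, it is strictly increasing and strictly convex in $s$, and strictly decreasing in $\gamma$. There, $Y_c(s,1)^T$ is a positive multiple of $(F_c(s),1)^T$. We claim that
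$$\gamma\ge g(c)\iff F_c(s)\le s\text{ for some finite }s.\tag{7.2}$$

At $\gamma=g(c)$, eliminate the leaves from the positive eigenvector. On the cycle this gives $x_{i-1}+x_{i+1}=d^{(i)}x_i$, where $d^{(i)}=d_1$ at vertices with a leaf and $d^{(i)}=d_0$ at the others. The ratios $s_i=x_{i-1}/x_i$ yield a fixed point of $F_c$. Monotonicity in $\gamma$ proves the forward implication. Periodicity of $x_i$ also shows that $Y_c$ has the eigenvalue one, so
$$t_c(g(c))=2.\tag{7.3}$$

Conversely, since $F_c(0)>0$, the right side of (7.2) yields a fixed point. Its orbit is a periodic positive sequence with $s_i+1/s_{i+1}=d^{(i)}$. For an arbitrary real vector on the graph, add the inequalities
$$2x_{i-1}x_i\le x_{i-1}^2/s_i+s_ix_i^2,\qquad 2x_ix_{\rm leaf}\le x_i^2/\gamma+\gamma x_{\rm leaf}^2$$
over all edges. The result is $g(c)\le\gamma$.

*Step 2: monotonicity.* Every pair $a<b$ of Farey neighbors in $[0,1]$ arises from $(0,1)$ by repeatedly replacing one endpoint by the mediant. If $c$ is the mediant of $(a,b)$, its word is the word of $a$ followed by that of $b$. This is the standard factorization of Christoffel words [4]. Hence
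$$F_c=F_b\circ F_a,\qquad Y_c=Y_bY_a.$$
For all neighbors $a<b$ and all finite $s$, we claim that
$$F_b(s)\le s\ \Longrightarrow\ F_a(s)<s.\tag{7.4}$$
For the pair $(0,1)$ this follows from $d_0>d_1$. Assume it holds for $(a,b)$.

- For $(c,b)$: if $F_b(s)\le s$, then $F_c(s)=F_b(F_a(s))<F_b(s)\le s$.
- For $(a,c)$: if $F_c(s)\le s$ and $F_a(s)\ge s$, then $F_b(s)\le F_c(s)\le s$. This contradicts (7.4) for $(a,b)$.

The claim follows by induction. Now let $a<b$ be neighbors in $(0,1)$. At $\gamma=g(b)$ there is an $s$ with $F_a(s)<s$, and this persists for slightly smaller $\gamma$. So $g(a)<g(b)$.

Any two rationals in $(0,1)$ are joined by an increasing chain of neighbors. By Corollary 6.2, $g$ is continuous at irrational points. It is therefore strictly increasing on $(0,1)$. Being lower semicontinuous, it is left continuous.

*Step 3: the jumps.* All matrices $Y_a$ have determinant one. Consequently, $\det(Y_aY_b-Y_bY_a)$ is unchanged when an endpoint is replaced by the mediant. We evaluate it for the pair $(0,1)$, using $Y(d)^2=dY(d)-I$, and find
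$$-\det(Y_aY_b-Y_bY_a)=d_0^2d_1^2(d_0-d_1)^2=(\gamma-\gamma^{-1})^2.\tag{7.5}$$
By Fricke's trace identity for $2\times2$ matrices, this is equivalent to
$$t_a^2+t_b^2+t_c^2-t_at_bt_c=(\gamma+\gamma^{-1})^2.\tag{7.6}$$

Fix a rational $c\in(0,1)$, write it as the mediant of neighbors $(a,b)$, and let $\gamma>g(c)$. By convexity, $F_c(s)<s$ holds exactly on an interval $(s_-,s_+)$, whose endpoints are simple fixed points. In the basis $(s_-,1)^T,(s_+,1)^T$, the matrix $Y_c$ is diagonal with distinct positive entries, so $t_c>2$. Together with (7.3), this identifies $g(c)$ as the largest root of $t_c=2$.

Let $y_{11},y_{22}$ be the diagonal entries of $Y_b$ in that basis. For the pair $(c,b)$, identity (7.5) reads
$$(t_c^2-4)(1-y_{11}y_{22})=(\gamma-\gamma^{-1})^2.\tag{7.7}$$
The first coordinate of $(s,1)^T$ in this basis has the sign of $s_+-s$. The entry $y_{22}$ is the first coordinate of $Y_b^{-1}(s_-,1)^T$. This vector is a positive multiple of $(F_a(s_-),1)^T$, and $F_a(s_-)<s_-$ by (7.4) for $(a,c)$. Hence $y_{22}>0$.

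Taking mediants repeatedly gives right neighbors $c_k\downarrow c$ with $F_{c_k}=F_b\circ F_c^k$. We claim that
$$\gamma>g(c+)\iff F_b(s_-)<s_+.\tag{7.8}$$
If $\gamma>g(c+)$, then $F_b(F_c^k(s))\le s$ for some $k$ and $s$. By (7.4), $s\in(s_-,s_+)$, and therefore $F_b(s_-)\le s<s_+$. Conversely, if $F_b(s_-)<s_+$, choose $s\in(s_-,s_+)$ with $s>F_b(s_-)$. Then $F_c^k(s)\to s_-$, so $F_{c_k}(s)<s$ for large $k$. This gives $\gamma\ge g(c_k)>g(c+)$.

By (7.8), $y_{11}>0$ when $\gamma>g(c+)$. Then (7.7) yields
$$t_c(\gamma)>\gamma+\gamma^{-1}\qquad\text{for all }\gamma>g(c+).\tag{7.9}$$
Comparison with (7.3) shows that $g(c+)>g(c)$. At $\gamma=g(c+)$, continuity and (7.8) give $F_b(s_-)=s_+$. So $y_{11}=0$ and $t_c=\gamma+\gamma^{-1}$, which identifies $g(c+)$.

*Step 4: the range of $g$ has measure zero.* Let $b=p/q\in(0,1)$. We first show that $t_b$ is log-concave on any half-line $[\gamma_*,\infty)\subset(1,\infty)$ on which it has no zeros.

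In the adjacency matrix of the graph of $b$, replace the two entries of one cycle edge by $j$ and $-j$. Call the resulting Hermitian matrix $H$. Eliminating the leaves and expanding the cyclic tridiagonal determinant gives $\det(\gamma I-H)=\gamma^{2p}t_b(\gamma)$, since the two terms that run around the cycle cancel. The graph is bipartite, so
$$t_b(\gamma)=\prod_{i=1}^{p}(1-x_i/\gamma^2)\prod_{i=p+1}^{p+q}(\gamma^2-x_i)$$
for some $x_i\ge0$. Beyond the largest zero, each factor is positive and log-concave.

Let $\alpha$ be irrational. There are neighbors $(a,b)$ arbitrarily close to $\alpha$ whose mediant $c$ satisfies $a<c<\alpha<b$. For $\gamma\ge g(\alpha)$, both $t_a$ and $t_c$ exceed $\gamma+\gamma^{-1}$, by (7.9). Hence (7.6) gives
$$t_at_bt_c>\max(t_a,t_c)^2\ge t_at_c.$$
Thus $t_b>1$ on $[g(\alpha),\infty)$, and $\log t_b$ is concave there. We also know that $t_b(g(b))=2$ and $t_b(g(b+))\ge5/2$. Comparing slopes, we obtain
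$$g(b+)-g(b)\ \ge\ \frac{\log(5/4)}{\log2}\,\big(g(b)-g(\alpha)\big).$$

The interval $(g(b),g(b+))$ misses the range of $g$. By the last inequality, it occupies at least a fixed fraction of $(g(\alpha),g(b+))$, and these intervals shrink to $g(\alpha)$. So $g(\alpha)$ is not a density point of the range.

This applies to all but countably many points of the range. By Lebesgue's density theorem, the range has measure zero. For a monotone function with the continuity properties found above, this is (7.1). ∎

For instance, $t_{1/2}(\gamma)=\gamma^4-6\gamma^2+7-\gamma^{-2}$. At the ratio $1/2$, the optimal cost jumps from about $2.247$ to about $2.284$.

## 8. Conclusions

For DDAE plants of index one with known delays, we obtained the following results.

1. Controllers of order $\min(n_u,n_y)$ with $r$ delay values approach the optimal $\mathcal H_\infty$ cost, and both numbers are sharp.
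2. For regular plants, all limits of the optimal cost are given by (6.1). It is continuous at rationally independent delays.
3. In a scalar problem with two delays, the optimal cost jumps at every rational ratio in $(0,1)$ and varies in no other way. Derivatives with respect to the delays can therefore miss all of its variation.

We have not given an explicit bound on the number of delayed terms needed for a prescribed accuracy.

## References

[1] C. E. Avellar and J. K. Hale, On the zeros of exponential polynomials, *J. Math. Anal. Appl.* 73 (1980).

[2] S. Beckus, J. Bellissard and Y. Thomas, Spectral regularity and defects for the Kohmoto model, preprint, 2024.

[3] J. Bellissard, B. Iochum and D. Testard, Continuity properties of the electronic spectrum of 1D quasicrystals, *Comm. Math. Phys.* 141 (1991).

[4] J. Berstel, A. Lauve, C. Reutenauer and F. Saliola, *Combinatorics on Words: Christoffel Words and Repetitions in Words*, AMS, 2009.

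[5] A. Brudnyi and A. Sasane, Sufficient conditions for the projective freeness of Banach algebras, *J. Funct. Anal.* 257 (2009).

[6] J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis, State-space solutions to standard $H_2$ and $H_\infty$ control problems, *IEEE Trans. Automat. Control* 34 (1989).

[7] C. Foias, A. Tannenbaum and G. Zames, Weighted sensitivity minimization for delay systems, *IEEE Trans. Automat. Control* 31 (1986).

[8] S. Gumussoy and W. Michiels, Fixed-order H-infinity control for interconnected systems using delay differential algebraic equations, *SIAM J. Control Optim.* 49 (2011); arXiv:2003.09252.

[9] H. Helson and D. Lowdenslager, Prediction theory and Fourier series in several variables, *Acta Math.* 99 (1958).

[10] M. Kohmoto, L. P. Kadanoff and C. Tang, Localization problem in one dimension: mapping and escape, *Phys. Rev. Lett.* 50 (1983).

[11] G. Meinsma and L. Mirkin, $H^\infty$ control of systems with multiple I/O delays via decomposition to adobe problems, *IEEE Trans. Automat. Control* 50 (2005).

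[12] W. Michiels, Spectrum-based stability analysis and stabilisation of systems described by delay differential algebraic equations, *IET Control Theory Appl.* 5 (2011).

[13] W. Michiels, F. Bribiesca-Argomedo and J. Auriol, On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves, arXiv:2603.20877, 2026.

[14] K. Mikkola, *Infinite-Dimensional Linear Systems, Optimal Control and Algebraic Riccati Equations*, doctoral thesis, Helsinki University of Technology, 2002.

[15] S. Mondié and W. Michiels, Finite spectrum assignment of unstable time-delay systems with a safe implementation, *IEEE Trans. Automat. Control* 48 (2003).

[16] L. Robbiano, Term orderings on the polynomial ring, in *EUROCAL '85*, Springer, 1985.

[17] L. Rodman, I. M. Spitkovsky and H. J. Woerdeman, Carathéodory–Toeplitz and Nehari problems for matrix valued almost periodic functions, *Trans. Amer. Math. Soc.* 350 (1998).

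[18] D. Sarason, Generalized interpolation in $H^\infty$, *Trans. Amer. Math. Soc.* 127 (1967).

[19] A. S. Sikora, Topology on the spaces of orderings of groups, *Bull. London Math. Soc.* 36 (2004).

[20] M. C. Smith, Well-posedness of $H^\infty$ optimal control problems, *SIAM J. Control Optim.* 28 (1990).

[21] Y.-S. Wang, N. Matni and J. C. Doyle, A system-level approach to controller synthesis, *IEEE Trans. Automat. Control* 64 (2019).

## Appendix A. Some technical lemmas

**Lemma A.1.** *Consider (3.1) over $\mathcal H_P$ or over $\mathcal A$. For each $\kappa$ there is a constant $c$, depending only on $\kappa$ and the plant matrices, with the following property. If $\|\Phi\|\le\kappa$ and $\operatorname{res}(\Phi)\le1/c$, then there is an exact solution $\Phi'$ with $\|\Phi'-\Phi\|\le c\operatorname{res}(\Phi)$.*

*Proof.* Put $\Delta_1=R\Phi-[\,I\ \ 0\,]$ and $\Delta_2=\Phi L-\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Then $R\Delta_2=R\Phi L-M=\Delta_1L$.

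Let $X_0$ be the first block column of $\Phi$, and $Y_0$ its first block row. If the residual is at most $1/2$, then
$$X=X_0(RX_0)^{-1},\qquad Y=(Y_0L)^{-1}Y_0$$
exist and have norm at most $2\kappa$. They satisfy $RX=I$ and $YL=I$. Substitution shows that
$$\Phi'=\Phi-X\Delta_1-\Delta_2Y+X\Delta_1LY$$
solves (3.1). ∎

**Lemma A.2.** *Let $P,P'$ agree up to height $2N$, and let $\Phi\in\mathcal F_a(P)$. There is a matrix $P'$-polynomial $\Psi$ such that, on $\mathbb T_{P'}$,*
$$\|\Psi\|\le\|\Phi\|,\qquad\|T_a(\Psi)\|\le\|T_a(\Phi)\|,\qquad\operatorname{res}(\Psi)\le c\|\Phi\|/N.$$
*The residual refers to the asymptotic plant, and $c$ depends only on the plant matrices.*

*Proof.* We use a kernel of Fejér type. Let
$$\varphi(\theta)=\sum_{|k|<N}(N-|k|)e^{-jk\cdot\theta},$$
and let $\|\cdot\|_2$ be the norm of $L_2(\mu_P)$. For real coefficients,
$$\Big\|\sum_k b_ke^{-jk\cdot\theta}\Big\|_2^2=\sum_{k-l\in P^0}b_kb_l.$$
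This norm does not decrease when each $b_k$ is replaced by a number at least $|b_k|$.

The coefficients of $(1-e^{-j\theta_i})\varphi$ have modulus at most one and vanish for $|k|>N$. The cube $|k|\le N$ is covered by $3^m$ translates of the cube $|k|\le N/2$, on which the coefficients of $\varphi$ are at least $N/2$. Therefore
$$\|(1-e^{-j\theta_i})\varphi\|_2\le\frac{2\cdot3^m}{N}\|\varphi\|_2.\tag{A.1}$$

Define
$$(\mathcal Sf)(\theta')=\|\varphi\|_2^{-2}\int|\varphi(\theta'-\theta)|^2f(\theta)\,d\mu_P(\theta).$$
For $f\in\mathcal H_P$, this is a real combination of the $e^{-jk\cdot\theta'}$ with $k\in P$ and $|k|\le2N$. It is thus a $P'$-polynomial.

Every $k\in P^0$ with $|k|\le2N$ also lies in $P'\cap(-P')$. Hence, if $\psi$ is a trigonometric polynomial with exponents of height at most $2N$,
$$\int\psi(\theta'-\theta)\,d\mu_P(\theta)=\int\psi\,d\mu_P\qquad\text{for all }\theta'\in\mathbb T_{P'}.$$
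With $\psi=|\varphi|^2$, this shows that $\mathcal S$ averages against a probability measure at each such $\theta'$. With $\psi=|(1-e^{-j\theta_i})\varphi|^2$, the Cauchy–Schwarz inequality and (A.1) give
$$\|\mathcal S(e^{-j\theta_i}\Phi)-e^{-j\theta_i'}\mathcal S\Phi\|\le\frac{2\cdot3^m}{N}\|\Phi\|.$$
Take $\Psi=\mathcal S\Phi$. The first two estimates follow by averaging, since $T_a$ has constant coefficients. The third follows by applying $\mathcal S$ to (3.1), whose asymptotic coefficients are affine in the $e^{-j\theta_i}$. ∎

The last lemma is an instance of the principle that contractibility implies projective freeness; compare [5]. We give a direct proof with real coefficients.

**Lemma A.3.** *Every idempotent matrix $\Pi$ over the algebra $\mathcal A$ in (5.3) is similar over $\mathcal A$ to a constant matrix $\operatorname{diag}(I,0)$.*

*Proof.* For a $P$-polynomial $f$, let $f_t$ be obtained by multiplying each coefficient $f_k$ by $e^{-tk\cdot\tau}$. The maximum principle, applied to $\lambda\mapsto\sum f_ke^{-jk\cdot\theta}e^{-\lambda k\cdot\tau}$, gives $\|f_t\|\le\|f\|$. Hence the maps
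$$(F,f)\mapsto(F(\cdot+t),f_t)$$
extend to contractive unital endomorphisms of $\mathcal A$. The image of each element depends continuously on $t\in[0,\infty]$. This is clear on $\mathcal A_0$ and on polynomials, and follows in general by density.

At $t=\infty$, only elements $(f[\tau],f)$ with exponents in $P\cap\tau^\perp$ remain. On these, repeat the deformation of $f$ with $\sigma_2$ from (4.1) in place of $\tau$, then with $\sigma_3$, and so on. At the end all exponents lie in $P^0$, so the elements are real constants.

Thus $\Pi$ is joined to a real constant idempotent by a continuous path of idempotents. Two nearby idempotents $\Pi_1,\Pi_2$ on this path are similar through $\Pi_1\Pi_2+(I-\Pi_1)(I-\Pi_2)$, which is close to $I$. Finitely many such steps, followed by a constant change of basis, prove the assertion. ∎
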